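# Online Value Prediction from Bellman Backups at Noiseless Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a Bellman backup is worth to an online learner. In each round the learner predicts the expected long-term reward of the current observation, and then sees the reward and the distribution of the next observation. The stream may be non-Markovian or adversarial. Let $H=1/(1-\gamma)$. We show that for *every* function class, up to logarithmic factors, $H^2$ backups are worth one exact label: the best additive error per round after $T$ backups equals the minimax error per round of *noiseless* online regression after $T/H^2$ examples. This holds for any fixed approximation factor above one, and the variance of the long-term reward does not appear. For smooth classes that contain the value function, the total error is therefore bounded, while every method that sees only sampled transitions has polynomially growing error. The upper bound is a black-box reduction that needs no stability assumption. We also settle a conjecture of Sun and Bagnell: no-regret and stability on the temporal difference loss guarantee small prediction error if and only if $\gamma<1/2$.

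## 1 INTRODUCTION

Policy evaluation asks for the expected discounted sum of future rewards, called the *value*. A learner cannot observe values. *Temporal Difference* (TD) methods and the *Residual Gradient* method (Baird, 1995) use the Bellman equation in their place. Schapire and Warmuth (1996) and Li (2008) analyzed linear versions of these methods without statistical assumptions. Sun and Bagnell (2015) extended this theory to general function classes. They proved that a stable no-regret learner on the Bellman error comes within a factor $2(1+\gamma)^2/(1-\gamma)^2$ of the best prediction error in the class. They conjectured a similar result for the TD loss, and later obtained one for mirror descent (Sun and Bagnell, 2016).

These results measure error against the *realized* sum of rewards. In a random system that sum is a noisy label, against which even the true value function has error linear in time. A constant-factor guarantee then does not imply that values are learned. Additive regret bounds (Schapire and Warmuth, 1996; Forster and Warmuth, 2003) do imply it, but at the rates of noisy regression, which one can also reach by waiting for the rewards. The theory thus leaves open what is gained by using the Bellman equation.

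The Bellman equation involves an expectation over just one step, and often this expectation can be computed. Examples are games of chance, planning with a local model, and evaluating a known randomized policy in an unknown deterministic environment. We ask whether such *backups* can replace the missing labels completely, for any function class.

They can, and we identify the exchange rate. Let $\Phi_m$ be, up to a constant, the minimax total loss of online regression over $\mathcal F$ with $m$ exact labels. Consider guarantees

$$\text{error of the learner}\ \le\ (1+\varepsilon)\cdot\text{error of the best } f\in\mathcal F\ +\ A,$$

where both total errors are measured against the true values. Our main result, Theorem 3.5, shows that for every class and every fixed $\varepsilon>0$ the smallest possible $A$ is

$$\tilde\Theta\big(H^2\,\Phi_{\lceil T/H^2\rceil}\big).$$

When $\Phi_m$ is bounded, we also obtain the whole trade-off $A=\tilde\Theta(H^2/\varepsilon)$ for $0<\varepsilon\le H$. It is traced out by the depth of a multi-step target. No convexity, realizability, Bellman completeness, mixing or stability is assumed.

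The closest precedent for removing the noise is Munos (2006). He shows, for a fixed Markov chain, that repeatedly estimating sums of Bellman residuals reduces variance geometrically, down to a level set by the approximation error. Our targets use the same kind of control variate (see also Henderson and Glynn, 2002; De Asis and Sutton, 2018). Sharp oracle inequalities are known for linear and kernel TD on Markov data (Mou et al., 2020; Duan and Wainwright, 2022). They concern sampled transitions and so contain the noise of the system. To our knowledge, no earlier work characterizes the rate with backups for general classes. The tools we borrow from online learning are credited where they are used.

## 2 PRELIMINARIES

### 2.1 PROBLEM SETTING

A *stream* consists of observations $x_t$, rewards $r_t$, discounts $\gamma_t\in[0,\gamma]$ and distributions $P_t$, all adapted to a filtration $(\mathcal G_t)$. We require that $P_t$ is the conditional law of $x_{t+1}$ given $\mathcal G_t$, and that $\sup_t\mathbb E r_t^2<\infty$. The filtration may include hidden state, and $\gamma_t=0$ marks the end of an episode.

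Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$ and $\Gamma_{t,k}=\gamma_t\cdots\gamma_{t+k-1}$, with $\Gamma_{t,0}=1$. The value is

$$V_t=\mathbb E_t\sum_{k\ge0}\Gamma_{t,k}\,r_{t+k},\qquad\text{so that}\qquad V_t=r_t+\gamma_t\mathbb E_tV_{t+1}.\tag{1}$$

Since $\gamma$ is only an upper bound, we take $\gamma\in[1/2,1)$ everywhere except in Theorem 2.1.

In round $t=0,\dots,T-1$ the learner sees $x_t$, predicts $p_t$, and then receives the *backup* $(r_t,\gamma_t,P_t)$. The *Prediction Errors* of the learner and of a function $f$ are

$$\mathrm{PE}=\mathbb E\sum_{t<T}(p_t-V_t)^2,\qquad \mathrm{PE}(f)=\mathbb E\sum_{t<T}(f(x_t)-V_t)^2 .$$

The model of Sun and Bagnell (2015) is the case of a deterministic stream with $\gamma_t=\gamma$. Our algorithms are deterministic, so the stream may also react to their predictions.

For random sequences we write $\langle u,w\rangle=\mathbb E\sum_{t<T}u_tw_t$ and $\|u\|^2=\langle u,u\rangle$. Predictors are assumed measurable, which is automatic for countably many observations, and predictions square integrable. The letters $c,C$ denote positive universal constants.

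### 2.2 NO-REGRET ONLINE LEARNING

An online regression learner receives examples $(x_i,y_i)$ one at a time and holds a predictor $h_i$ before the $i$-th. An *expert* $q$ is a rule that outputs a number $q_i$ from $x_1,\dots,x_i$. Every function $f$ is an expert. We say that $q$ is *within $\alpha$ of $f$* if $|q_i-f(x_i)|\le\alpha$ always holds.

**Definition.** A deterministic learner has *$(\eta,R)$-regret* against $q$, where $\eta,R\ge0$, if on every sequence of at most $T$ examples

$$\sum_i(h_i(x_i)-y_i)^2-\sum_i(q_i-y_i)^2\ \le\ \eta\sum_i(h_i(x_i)-y_i)^2+R.\tag{2}$$

Ordinary regret is the case $\eta=0$. Allowing $\eta>0$ often permits a much smaller $R$.

The obvious label to give such a learner is the TD target. Consider a bounded deterministic stream with constant discount $\gamma\in[0,1)$, and bounded predictors $f_t$. Sun and Bagnell (2015, Sec. 7) conjectured that prediction error is controlled whenever the $f_t$ have two properties:

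- They have $o(T)$ regret on the losses $f\mapsto(f(x_t)-r_t-\gamma f_t(x_{t+1}))^2$.
- They are *online stable*: $\sum_{t<T} s_t^2=o(T)$, where $s_t=f_t(x_{t+1})-f_{t+1}(x_{t+1})$.

**Theorem 2.1** *If $\gamma<1/2$, these properties imply $\mathrm{PE}\le(1-2\gamma)^{-2}\,\mathrm{PE}(f)+o(T)$ for every $f\in\mathcal F$, and the factor is optimal. If $\gamma\ge1/2$, they allow $\mathrm{PE}=T$ with $\mathrm{PE}(f)=0$, even for a one-dimensional linear class.*

**Proof** Let $e_t=f_t(x_t)-V_t$ and $e_t^*=f(x_t)-V_t$. The TD target exceeds $V_t$ by $z_t=\gamma(e_{t+1}+s_t)$, so stability gives $\|z\|\le\gamma\|e\|+o(\sqrt T)$. No-regret gives $\|e-z\|\le\|e^*-z\|+o(\sqrt T)$. Hence $\|e\|\le\|e^*\|+2\gamma\|e\|+o(\sqrt T)$, which is the upper bound.

For optimality, take zero rewards, the two constant functions $1$ and $2\gamma-1$, and $f_t=1$. Both functions are at distance $1-\gamma$ from the target $\gamma$, so the regret is zero. The ratio of their errors is $(1-2\gamma)^{-2}$.

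For $\gamma\ge1/2$, take $x_t=1$, $r_t=0$ and the class $\{x\mapsto wx:|w|\le1\}$. Let $w_t=\pm1$ alternate over blocks of lengths $1,2,3,\dots$. The number of switches and $|\sum w_t|$ are both $O(\sqrt T)$, so the sequence is stable. Its TD loss is $(1-\gamma)^2T$, whereas

$$\min_w\sum(w-\gamma w_t)^2=\gamma^2T-\frac{\gamma^2}{T}\Big(\sum w_t\Big)^2\ge(1-\gamma)^2T-O(1).$$

The regret is thus at most $O(1)$. Yet $\mathrm{PE}=T$, and $w=0$ has no error. Switching to projected gradient descent as soon as the stream departs from this one gives an algorithm that is stable and no-regret on all bounded streams. ∎

In these examples the target is at least as close to the learner's own prediction as to the truth. Sec. 3 moves the target further from the prediction to prevent this.

### 2.3 NOISELESS ONLINE REGRESSION

Let the functions in $\mathcal F$ take values in the multiples of $1/Q$ in $[-1,1]$. Finite precision prevents a single label from encoding an entire function. It is a mild restriction, since rounding a class with $Q=T$ changes each $\sqrt{\mathrm{PE}(f)}$ by at most $1/\sqrt T$.

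Consider a complete binary tree of depth $m$. Each internal node carries an observation, and its two outgoing edges carry labels $y,y'$, possibly equal. The tree is *realized* by $\mathcal F$ if the observations and labels along each root-to-leaf path agree with some $f\in\mathcal F$. The weight of a path is the sum of $(y-y')^2$ over its nodes.

**Definition.** $\Phi_m=\Phi_m(\mathcal F)$ is the maximum, over realized trees of depth $m$, of the smallest path weight.

This is a finite-horizon form of the online dimension of Attias et al. (2023). The first claim below is essentially theirs.

**Lemma 2.2** *When labels are exact values of an unknown $f\in\mathcal F$, the minimax total squared loss over $m$ rounds lies in $[\Phi_m/4,\Phi_m]$. Moreover, $\Phi_m\le\Phi_{m+m'}\le\Phi_m+\Phi_{m'}$.*

**Proof** An adversary can descend an optimal tree, always choosing the label further from the prediction. This forces loss $\Phi_m/4$.

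For the upper bound, suppose $i$ rounds remain, $G$ is the set of functions consistent so far, and $x$ is presented. Let $G_y=\{f\in G:f(x)=y\}$. Predict a label $\hat y$ maximizing $\Phi_{i-1}(G_{\hat y})$ over nonempty $G_{\hat y}$. If the true label is $y$, joining optimal trees for $G_{\hat y}$ and $G_y$ gives $\Phi_i(G)\ge(\hat y-y)^2+\Phi_{i-1}(G_y)$. These inequalities telescope.

Padding a tree with equal labels proves monotonicity. For subadditivity, follow a lightest path through the first $m$ levels and then a lightest path through the subtree below. ∎

## 3 ONLINE LEARNING FROM BELLMAN BACKUPS

Fix a depth $n\ge1$ and put

$$\theta=\gamma^n,\qquad a=\frac1{1-\theta},\qquad b=a-1=a\theta .$$

We run $n+1$ copies of a regression learner in rotation, as Weinberger and Ordentlich (2002) do for delayed labels. Round $t$ belongs to copy $t \bmod (n+1)$, and $h_t$ is the predictor of that copy after training on its earlier rounds. We predict $p_t=h_t(x_t)$, and later train the copy on $(x_t,y_t)$, where

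$$\delta_t=r_t+\gamma_t\int h_{t+1}\,dP_t-p_t,\qquad y_t=p_t+a\sum_{k=0}^{n-1}\Gamma_{t,k}\,\delta_{t+k}.\tag{3}$$

This is an $n$-step target built from expected Bellman errors and over-relaxed by the factor $a$.

The definition is not circular. The last label used by $h_{t+1}$ is $y_{t-n}$, which is available after round $t-1$. In particular, the predictor inside the backup is the one actually used in the next round. This is why no stability condition is needed.

Let $e_t=p_t-V_t$ for $t<T$, and $e_t=0$ for $t\ge T$. Define

$$\Delta_t=\sum_{k=0}^{n-1}\Gamma_{t,k}\big(\gamma_{t+k}\mathbb E_{t+k}e_{t+k+1}-e_{t+k}\big),$$

$$z_t=\theta^{-1}\mathbb E_t[\Gamma_{t,n}e_{t+n}],\qquad W=\|e\|^2-\|z\|^2 .$$

Our first lemma shows that all the noise in the targets comes from the learner's own errors, and is controlled by $W$.

**Lemma 3.1** *We have $W\ge0$, $\ \mathbb E_t\Delta_t=\theta z_t-e_t$, and*

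$$\|\Delta\|^2\le\|e-\theta z\|^2+4H(1-\theta)W.\tag{4}$$

**Proof** Let $\bar e_t=\mathbb E_te_{t+1}$ and $\xi_{t+1}=e_{t+1}-\bar e_t$. Telescoping gives

$$\Delta_t=(\theta z_t-e_t)+N_t-M_t,\qquad N_t=\Gamma_{t,n}e_{t+n}-\theta z_t,\qquad M_t=\sum_{k=1}^n\Gamma_{t,k}\xi_{t+k}.$$

Since $\Gamma_{t,k}$ is $\mathcal G_{t+k-1}$-measurable, $M_t$ is a sum of martingale differences. Thus $\mathbb E_tM_t=\mathbb E_tN_t=0$, which gives the conditional mean.

The same measurability gives $z_t=\mathbb E_t[\theta^{-1}\Gamma_{t,n}\bar e_{t+n-1}]$. As $0\le\Gamma_{t,n}\le\theta$, Jensen's inequality yields $\|z\|\le\|\bar e\|\le\|e\|$. Hence $W\ge0$ and

$$\sum_{t\ge1}\mathbb E\xi_t^2\le\|e\|^2-\|\bar e\|^2\le W.$$

Put $\kappa=\sum_{k<n}\gamma^k=H(1-\theta)\ge1$. Orthogonality of martingale differences gives $\|M\|^2\le W\sum_{k=1}^n\gamma^{2k}\le\kappa W$. Also,

$$\|N\|^2=\sum_{t<T}\mathbb E(\Gamma_{t,n}e_{t+n})^2-\theta^2\|z\|^2\le\theta^2W\le\kappa W.$$

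Therefore $\|N-M\|^2\le4\kappa W$. Finally, $N-M$ is orthogonal to the adapted sequence $\theta z-e$. ∎

Given an expert $q$, run it separately on the observations of each copy, and let $q_t$ be its output in round $t$. Put $e_t^*=q_t-V_t$ and $\mathrm{PE}(q)=\|e^*\|^2$.

**Lemma 3.2** *If the learner has $(\eta,R)$-regret against $q$, then with $u=e-z$,*

$$\|e\|^2-(1+2b)\|e^*\|^2+b\Big(\tfrac12\|u\|^2+W\Big)\le\eta a^2\|\Delta\|^2+(n+1)R.\tag{5}$$

**Proof** The predictor $h_{t+1}$ is $\mathcal G_t$-measurable, so Eq. 1 gives $\delta_t=\gamma_t\mathbb E_te_{t+1}-e_t$ for $t\le T-2$. Hence $y_t=p_t+a\Delta_t$ whenever $t+n<T$. Any other round $t<T$ is the last round of its copy, so changing its label affects no prediction. We may therefore apply Eq. 2 with the labels $p_t+a\Delta_t$ in all rounds. Summing over the copies and taking expectations,

$$2a\langle e^*-e,\Delta\rangle-\|e^*-e\|^2\le\eta a^2\|\Delta\|^2+(n+1)R.$$

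The sequence $e^*-e$ is adapted, and $a\,\mathbb E_t\Delta_t=-(e_t+bu_t)$ by Lemma 3.1. The left side therefore equals

$$\|e\|^2-\|e^*\|^2+b\big(2\langle e,u\rangle-2\langle e^*,u\rangle\big).$$

Now use $2\langle e,u\rangle=\|u\|^2+W$ and $2\langle e^*,u\rangle\le\frac12\|u\|^2+2\|e^*\|^2$. ∎

The quantity $W$ bounds the noise in Eq. 4 and appears as a gain in Eq. 5, so the two can be cancelled.

**Theorem 3.3** *Suppose the learner has $(\eta,R)$-regret against $q$ with $\eta\le\gamma^n/(4H)$. Then on every stream*

$$\mathrm{PE}\le\Big(1+\frac{4\gamma^n}{1-\gamma^n}\Big)\mathrm{PE}(q)+2(n+1)R.\tag{6}$$

**Proof** By Eq. 4,

$$\eta a^2\|\Delta\|^2\le\eta\big(\|e+bu\|^2+4aHW\big)\le2\eta\|e\|^2+2\eta b^2\|u\|^2+4\eta aHW.$$

Since $b\le H$ and $\eta\le\theta/(4H)$, the three coefficients are at most $\theta/2$, $b/2$ and $b$. Substituting into Eq. 5 cancels the terms in $u$ and $W$:

$$(1-\theta/2)\|e\|^2\le\frac{1+\theta}{1-\theta}\|e^*\|^2+(n+1)R.$$

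The result follows from $1+\theta\le(1+3\theta)(1-\theta/2)$. ∎

If values and predictors are bounded by $B$, all labels in the proof are bounded by $B+4HB$, and Eq. 2 is needed only in that range. Taking $n=1$ and $\eta=0$ then repairs the conjecture of Sec. 2.2. With the target in Eq. 3, *any* no-regret learner attains the factor $4H$ at every discount.

**Corollary 3.4** *Suppose that for each $\eta>0$ there is a learner which, for every $f\in\mathcal F$, has $(\eta,D/\eta)$-regret against some expert within $\alpha$ of $f$. Then for each $0<\varepsilon\le H$, a choice of $n$ and $\eta$ ensures, for all $f\in\mathcal F$,*

$$\mathrm{PE}\le(1+\varepsilon)\mathrm{PE}(f)+C\,\frac{H^2D}{\varepsilon}\log\Big(2+\frac1\varepsilon\Big)+6\max\Big\{\varepsilon,\frac1\varepsilon\Big\}T\alpha^2.\tag{7}$$

**Proof** Let $n$ be the least integer with $\gamma^n\le\varepsilon/(12+\varepsilon)$, and let $\eta=\gamma^n/(4H)$. The factor in Eq. 6 is at most $1+\varepsilon/3$. We also have $n\le1+H\ln(1+12/\varepsilon)$ and $\gamma^{-n}\le2(1+12/\varepsilon)$. As $\varepsilon\le H$, the additive term $8(n+1)HD\gamma^{-n}$ is at most the middle term of Eq. 7. Finally, apply

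$$\mathrm{PE}(q)\le(1+\rho)\mathrm{PE}(f)+(1+1/\rho)T\alpha^2$$

with $\rho=\min\{\varepsilon,1\}/3$. ∎

We now state the main result. Let $A^*(\varepsilon)$ be the infimum of the numbers $A$ for which some algorithm guarantees $\mathrm{PE}\le(1+\varepsilon)\mathrm{PE}(f)+A$ for every stream and every $f\in\mathcal F$.

**Theorem 3.5** *For every class as in Sec. 2.3, every $0<\varepsilon\le H$ and every $T\ge H^2/\varepsilon$,*

$$c\,\frac{H^2}{\varepsilon}\,\Phi_{\lceil\varepsilon T/H^2\rceil}\ \le\ A^*(\varepsilon)\ \le\ C\,\frac{H^2}{\varepsilon}\,\Phi_{\lceil\max\{1,\varepsilon\}^2T/H^2\rceil}\,\log^3(4TQ)\log\Big(2+\frac1\varepsilon\Big).\tag{8}$$

*In particular, $A^*(\varepsilon)=\tilde\Theta\big(H^2\Phi_{\lceil T/H^2\rceil}\big)$ for each fixed $\varepsilon$, uniformly over classes and discounts. The lower bound also holds for randomized algorithms.*

We prove the upper bound in Sec. 4.3 and the lower bound in Sec. 5.1. The statement for fixed $\varepsilon$ follows from Eq. 8 because $\Phi$ is monotone and subadditive.

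## 4 ALGORITHMS

Corollary 3.4 reduces our problem to constructing regression learners. We begin with an efficient example and then treat arbitrary classes. Secs. 4.1 and 4.2 do not need finite precision.

### 4.1 GRADIENT DESCENT IN HILBERT SPACE

Let $f(x)=w^{*}\cdot x$, with $\|w^*\|_2\le U$ and $\|x\|_2\le X$ in a Hilbert space. This includes kernel methods. Start at $w_1=0$ and update $w_{i+1}=w_i+\eta X^{-2}\zeta_ix_i$, where $\zeta_i=y_i-w_i\cdot x_i$. Expanding $\|w_{i+1}-w^*\|_2^2$ and summing gives

$$2\sum_i\zeta_i\,(w^*-w_i)\cdot x_i\le\eta\sum_i\zeta_i^2+U^2X^2/\eta .$$

By convexity, the left side bounds the left side of Eq. 2. So Corollary 3.4 applies with $D=U^2X^2$ and $\alpha=0$.

For $n=1$, the algorithm is TD(0) with expected backups and two alternating weight vectors. Eq. 6 with $\eta=\gamma/(4H)$ gives

$$\mathrm{PE}\le4H\,\mathrm{PE}(f)+32HU^2X^2 .$$

### 4.2 CHAINED EXPONENTIAL WEIGHTS

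For nonlinear classes we use chaining, following Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015). Related small-loss bounds appear in Rakhlin and Sridharan (2014). Let $\alpha_j=2^{-j}$.

**Lemma 4.1** *Let $E_0=\{0\},E_1,\dots,E_J$ be finite sets of experts. Suppose each $f\in\mathcal F$ has experts $q^0=0,q^1,\dots,q^J$ such that $q^j$ is within $\alpha_j$ of $f$ and, on each sequence of at most $T$ observations, coincides with some member of $E_j$. Then the hypothesis of Corollary 3.4 holds with $\alpha=\alpha_J$ and*

$$D=18\Big(\sum_{j=1}^Jc_j\Big)^2,\qquad c_j=\alpha_j\sqrt{\ln(|E_j||E_{j-1}|)}.$$

**Proof** At level $j$, each pair in $E_j\times E_{j-1}$ advises the difference of its two outputs, clipped to $[-3\alpha_j,3\alpha_j]$. Run exponential weights over these pairs with rate $\lambda_j$. The predictor $h_i$ is the sum over levels of the weighted average advice. The gain of a pair is its advice times $\zeta_i=y_i-h_i(x_i)$.

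By Hoeffding's lemma, the regret at level $j$ is at most

$$\frac{\ln(|E_j||E_{j-1}|)}{\lambda_j}+\frac92\lambda_j\alpha_j^2\sum_i\zeta_i^2 .$$

Levels with $c_j=0$ have a single pair and no regret. For the others, set $\lambda_j=\eta c_j/(9\alpha_j^2\sum_lc_l)$.

A pair matching $(q^j,q^{j-1})$ is never clipped, and the advice of these pairs sums over $j$ to $q^J$. Adding the regret bounds gives

$$2\sum_i\zeta_i\big(q^J_i-h_i(x_i)\big)\le\eta\sum_i\zeta_i^2+D/\eta .$$

By convexity this implies Eq. 2 against $q^J$. ∎

**Corollary 4.2** *Let the functions in $\mathcal F$ be bounded by $1$, with sup-norm metric entropy $O(\alpha^{-p})$ at scale $\alpha$. For $T\ge H^2$, one can ensure $\mathrm{PE}\le2\,\mathrm{PE}(f)+A$ with*

$$A=\begin{cases}O(H^2)&p<2,\\ O(H^2\log^2T)&p=2,\\ O\big(H^2(T/H^2)^{1-2/p}\big)&p>2.\end{cases}$$

**Proof** Take $E_j$ to be an $\alpha_j$-cover, so that $c_j=O(\alpha_j^{1-p/2})$. Eq. 7 with $\varepsilon=1$ gives $A=O(H^2D+T\alpha_J^2)$. Choose $\alpha_J\asymp T^{-1/2}$ if $p\le2$, and $\alpha_J\asymp(H^2/T)^{1/p}$ otherwise. ∎

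### 4.3 ARBITRARY FUNCTION CLASSES

A general class has no finite cover. We build experts by guessing the mistakes of a noiseless learner, a technique of Ben-David et al. (2009) that Rakhlin et al. (2015) extended to real values.

**Lemma 4.3** *For every class as in Sec. 2.3 and every $1\le m\le T$, the hypothesis of Corollary 3.4 holds with $\alpha^2\le4\Phi_m/m$ and $D\le C\,\Phi_m\log^3(4TQ)$.*

**Proof** A class with one function is trivial, so assume $\Phi_m\ge Q^{-2}$. Let $J$ be the largest nonnegative integer with $\alpha_J^2\ge\Phi_m/m$, or $0$ if there is none. Then $\alpha_J^2\le4\Phi_m/m$ and $J\le\log_2(Q\sqrt m)$. Let $\mathcal L$ be the $m$-round learner of Lemma 2.2, made to predict $0$ wherever it is undefined.

For $f\in\mathcal F$ and $1\le j\le J$, define the expert $q^j$ as follows. It keeps a list of examples, initially empty. On $x_i$ it computes the prediction $\hat y$ of $\mathcal L$ trained on the list. If $|\hat y-f(x_i)|\le\alpha_j$, it outputs $\hat y$. Otherwise it outputs $f(x_i)$ and appends $(x_i,f(x_i))$ to the list. This expert is within $\alpha_j$ of $f$.

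Each listed example costs $\mathcal L$ more than $\alpha_j^2\ge\Phi_m/m$, so the list never reaches length $m$. By Lemma 2.2, its length is then at most $\Phi_m/\alpha_j^2$.

The outputs of $q^j$ can be reproduced without knowing $f$, from the indices and labels of the listed examples. Let $E_j$ contain one expert for each choice of at most $\Phi_m/\alpha_j^2$ index–label pairs. There are at most $3TQ$ such pairs, so

$$\ln|E_j|\le\alpha_j^{-2}\,\Phi_m\ln(4TQ).$$

Lemma 4.1 applies with $c_j^2\le\frac54\Phi_m\ln(4TQ)$. ∎

**Proof of the upper bound in Theorem 3.5** Apply Lemma 4.3 with $m=\lceil\max\{1,\varepsilon\}^2T/H^2\rceil\le T$, and substitute into Eq. 7. The last term there is at most $24H^2\Phi_m/\varepsilon$. ∎

### 4.4 NONLINEAR BACKUPS

For $n=1$ the argument uses only contraction. Let $V_t$ be any adapted, square-integrable process. Suppose the backup is a $\mathcal G_t$-measurable functional $B_t$ satisfying

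$$(B_th-V_t)^2\le\gamma^2\,\mathbb E_t\big(h(x_{t+1})-V_{t+1}\big)^2\quad\text{for all }h.$$

An example is optimal stopping with payoff $g$, studied for linear classes by Tsitsiklis and Van Roy (1999). There $V_t=r_t+\gamma\mathbb E_t\max\{g(x_{t+1}),V_{t+1}\}$ and $B_th=r_t+\gamma\int\max\{g,h\}\,dP_t$.

Use $\delta_t=B_th_{t+1}-p_t$ in Eq. 3. Put $z_t=(B_th_{t+1}-V_t)/\gamma$ for $t<T-1$, $z_{T-1}=0$, and $\Delta=\gamma z-e$. Then $\|z\|\le\|e\|$ and $\Delta$ is adapted, so the conclusions of Lemma 3.1 hold. The proofs of Lemma 3.2 and Theorem 3.3 go through unchanged. With $m=T$ in Lemma 4.3, we obtain

$$\mathrm{PE}\le8H\,\mathrm{PE}(f)+CH\,\Phi_T\log^3(4TQ).$$

## 5 LOWER BOUNDS

We use the following two-point fact twice. Suppose $y$ is uniform on two values at distance $2\alpha$, and the two corresponding laws of the data have Kullback–Leibler divergence at most $1/2$. Then every estimate $p$ satisfies

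$$\mathbb E(p-y)^2\ge\alpha^2/2.\tag{9}$$

Indeed, by Pinsker's inequality the two laws share mass at least $1/2$, and the average squared distance from $p$ to the two values is at least $\alpha^2$.

### 5.1 THE EXCHANGE RATE IS OPTIMAL

**Proof of the lower bound in Theorem 3.5** Let $\ell=\lceil H^2/(32\varepsilon)\rceil$ and $m=\lfloor T/\ell\rfloor$. Take a tree attaining $\Phi_m$ and draw a uniformly random path. Let $f$ realize this path.

The stream spends $\ell$ rounds at each node of the path, repeating that node's observation. Suppose the node's two labels are $2\alpha$ apart and the path takes the label $y$. Let $\zeta_t$ be independent centered Gaussians with variance $\sigma^2=\alpha^2/(8\varepsilon)$.

- In the first $\ell-1$ rounds, $r_t=(1-\gamma)y+\zeta_t$ and $\gamma_t=\gamma$.
- In the last round, $r_t=y+\zeta_t$ and $\gamma_t=0$.

Each $P_t$ is the point mass at the next observation. After the $m$ blocks, repeat any observation with $\gamma_t=0$ and $r_t=f(x_t)$.

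For a fixed path this is a valid stream, with $\mathcal G_t$ generated by the noise up to time $t$. Within a block, $V_t=y+\zeta_t$, and $p_t$ is independent of $\zeta_t$. Round $t$ therefore contributes

$$\mathbb E(p_t-y)^2-\varepsilon\sigma^2$$

to $\mathrm{PE}-(1+\varepsilon)\mathrm{PE}(f)$. Nodes with $\alpha=0$, and the rounds after the blocks, contribute nonnegative amounts.

Given everything before a block, $y$ is uniform on the node's two labels. Each prediction in the block is based on at most $\ell-1$ further rewards. The two laws of these rewards have divergence at most

$$(\ell-1)\frac{(2\alpha/H)^2}{2\sigma^2}=\frac{16\varepsilon(\ell-1)}{H^2}\le\frac12 .$$

By Eq. 9, each round contributes on average at least $\alpha^2/2-\alpha^2/8$. Every path has $\sum4\alpha^2\ge\Phi_m$, so $A^*(\varepsilon)\ge\frac3{32}\ell\,\Phi_m$.

Finally, $H^2/(32\varepsilon)\le\ell\le H^2/\varepsilon\le T$. Hence $2m\ge\lceil\varepsilon T/H^2\rceil$, and Lemma 2.2 gives $\Phi_m\ge\frac12\Phi_{\lceil\varepsilon T/H^2\rceil}$. ∎

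### 5.2 SAMPLED TRANSITIONS ARE POLYNOMIALLY WORSE

Call an algorithm *sample-based* if it sees $x_t$, $r_t$ and $\gamma_t$ but not $P_t$. This includes Monte Carlo regression, TD($\lambda$) and least-squares TD.

**Theorem 5.1** *Let $0<\alpha\le1/4$ and $\ell=\lceil1/(32\alpha^2)\rceil$. Suppose there are $d$ observations on which $\mathcal F$ realizes every pattern of values $\pm\alpha$, by functions that also equal $1$ and $-1$ at two further observations $x^+$ and $x^-$. If $T\ge2d\ell$, then for every sample-based algorithm there are a stream and an $f\in\mathcal F$ with $\mathrm{PE}(f)=0$ and $\mathrm{PE}\ge d/64$.*

**Proof** Draw the pattern uniformly, and let $f$ realize it. Visit each of the $d$ observations $\ell$ times. A visit to $x$ has reward $0$ and discount $\gamma$, and moves to $x^\pm$ with probability $(1\pm f(x)/\gamma)/2$. At $x^\pm$ the reward is $\pm1$ and the discount is $0$. Fill any remaining rounds with $x^+$. Then $V_t=f(x_t)$ throughout.

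With $\beta=\alpha/\gamma\le1/2$, the two possible laws of one transition have divergence

$$\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2\le16\alpha^2 .$$

Before any prediction at $x$, the algorithm has seen at most $\ell-1$ transitions from $x$. All its other data are independent of $f(x)$. Eq. 9 thus gives expected total error at least $d\ell\alpha^2/2\ge d/64$. ∎

Consider a Hölder ball of smoothness $s$ in dimension $\nu$, with $x^\pm$ adjoined, and put $p=\nu/s$. Its entropy is $O(\alpha^{-p})$ (Kolmogorov and Tikhomirov, 1959), and disjoint bumps give $d\asymp\alpha^{-p}$. For a ball of radius $\sqrt2$ in an infinite-dimensional Hilbert space, orthonormal vectors give $d=\lfloor\alpha^{-2}\rfloor$. Choosing $\alpha$ so that $d\ell\asymp T$ gives the following total errors, for fixed $\gamma$ and a value function in the class.

| Class | With backups | Every sample-based algorithm |
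|---|---|---|
| Hilbert ball | $O(1)$ | $\Omega(\sqrt T)$ |
| Hölder, $p<2$ | $O(1)$ | $\Omega(T^{1-2/(p+2)})$ |
| Hölder, $p=2$ | $O(\log^2T)$ | $\Omega(\sqrt T)$ |
| Hölder, $p>2$ | $O(T^{1-2/p})$ | $\Omega(T^{1-2/(p+2)})$ |

## 6 CONCLUSION

Predicting values from one-step backups is as hard as noiseless online regression slowed down by a factor $H^2$. This holds for every function class, up to logarithms, and for approximation factors arbitrarily close to one. It shows what the Bellman equation contributes in the worst case: it removes the randomness of the future from the learning rate. An arbitrary no-regret learner can fail with the usual TD target once $\gamma\ge1/2$, even if it is stable. With the over-relaxed target, its regret bound becomes a prediction error bound at every discount.

## 7 DISCUSSION

The reduction needs one learner update and one expectation per round. It is efficient whenever these are, as in Sec. 4.1 with few successors. The learner of Sec. 4.3 is in general inefficient.

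For rich classes, the two sides of Eq. 8 can differ polynomially when $\varepsilon$ tends to zero or grows with $H$. The exact trade-off in those regimes remains open.

Our lower bounds use episode ends, and the one in Sec. 5.1 also uses hidden state and rewards that are not uniformly bounded. More restricted streams may allow a better dependence on $H$. Finally, all our guarantees are in expectation and require $P_t$ to be correct. It would be useful to know how accurate a learned one-step model must be to retain the noiseless rate.
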